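# Optimal Remainder Terms for Uniform Bandits of Unknown Support

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller samples sequentially from $N\ge2$ populations, each uniformly distributed on an unknown interval, and seeks to minimize her regret $R(n)$ after $n$ samples. Cowan and Katehakis gave an index policy with $R(n)\le \mathbf M\ln n+o((\ln n)^{2/3+\beta})$ for every $\beta>0$, where $\mathbf M$ is the Burnetas–Katehakis constant. We show that the regret of their policy is in fact $\mathbf M\ln n+O(1)$, with an explicit finite horizon bound.

We then find the best bound that any policy can satisfy uniformly over a compact class of instances, including those with arbitrarily small gaps. Up to an additive constant, the optimal worst-case value of $R(n)/\mathbf M$ is $\ln n-\ln\ln\ln n$ when the horizon is known, and $\ln n+\ln\ln n-\ln\ln\ln n$ when it is not. Index policies attain both values.

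# 1. Introduction and Summary

## 1.1 Main Model

There are $N\ge2$ bandits. The successive outcomes $X^i_1,X^i_2,\dots$ of bandit $i$ are uniform on $[a_i,b_i]$, and all outcomes are independent. The collection of intervals is called the *instance* and is unknown to the controller. Write
$$S_i=b_i-a_i>0,\qquad \mu_i=\tfrac12(a_i+b_i),\qquad \mu^*=\max_i\mu_i,\qquad \Delta_i=\mu^*-\mu_i .$$
Fix an optimal bandit $i^*$ of smallest span, and put $S_*=S_{i^*}$.

A policy $\pi$ chooses a bandit $\pi(t)$ at each time $t$, using past outcomes and possibly independent randomization. Let $T^i(n)$ be the number of times it chooses $i$ in the first $n$ rounds. Its regret is
$$R_\pi(n)=\sum\nolimits'\Delta_i\,\mathbf E[T^i(n)],$$
where $\sum'$ always runs over the sub-optimal bandits. For these bandits define
$$K_i=\ln\Big(1+\frac{2\Delta_i}{S_i}\Big),\qquad M_i=\frac{\Delta_i}{K_i}\ge\frac{S_i}2,\qquad \mathbf M=\sum\nolimits' M_i .$$

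For uniform statements, fix a compact set $\Theta\subset\{(a,b):a<b\}$ with non-empty interior. Let $\rho$ be the ratio of the largest to the smallest span in $\Theta$. Let $\mathcal C$ consist of the instances that have every $(a_i,b_i)\in\Theta$ and at least one sub-optimal bandit, and set
$$r_\pi(n)=\sup_{\mathcal C}\frac{R_\pi(n)}{\mathbf M}.$$

## 1.2 Preliminaries - Background

Burnetas and Katehakis (1996), extending Lai and Robbins (1985), showed that if a policy has regret $o(n^\alpha)$ on every instance for every $\alpha>0$, then $\liminf_n R_\pi(n)/\ln n\ge\mathbf M$. Cowan and Katehakis (2015) attained this bound with a policy $\pi_{\rm CK}$, described below. Their main theorem states that for $n\ge3N$,
$$R_{\pi_{\rm CK}}(n)\le\sum\nolimits'\left[\frac{\Delta_i\ln n}{\ln\big(1+2(\Delta_i-\epsilon_i-\delta_i)/S_i\big)}+\Big(\frac{S_i}{\delta_i}+\frac{3S_*^3}{8\epsilon_i^3}+18\Big)\Delta_i\right] \tag{1}$$
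whenever $0<\epsilon_i<S_*$, $0<\delta_i<S_i$ and $\epsilon_i+\delta_i<\Delta_i$. This gives a remainder $O((\ln n)^{3/4})$, which they refine to $o((\ln n)^{2/3+\beta})$. The analysis of Thompson sampling by Lee, Chiang and Sugiyama (2024) gives $O((\ln n)^{2/3})$, the best remainder we know of for this model.

Lower order terms have been studied further in other models. Honda and Takemura (2015) obtained a negative term of order $\ln\ln n$ for bounded rewards. For Gaussian rewards and a known horizon, Ren and Zhang (2024) proved such an upper bound on the analogue of the ratio $r_\pi(n)$. Lower bounds with corrections of order $\ln\ln n$, for policies that obey a uniform guarantee, appear in Garivier, Ménard and Stoltz (2019) and Lattimore (2016).

We borrow several ideas. Exploring less at small divergences goes back to Lai (1987). The largest shortfall of the optimal bandit's index is used as an analytical tool by Audibert and Bubeck (2009) and by Ren and Zhang (2024). The first step of our lower bound is the change of measure of Lai and Robbins.

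# 2. UCB Policies for Uniform Distributions

## 2.1 Inflation Schedules

Let $V^i_s$ and $W^i_s$ be the minimum and maximum of $X^i_1,\dots,X^i_s$.

A *schedule* is a sequence of functions $h_t:[0,\infty)\to(1,\infty)$, $t\ge3N$, that is non-decreasing in $t$. We require each $\ln h_t(x)$ to be continuous, concave, non-decreasing, and $o(x)$ as $x\to\infty$. Then $\ln h_t(x)/x$ decreases strictly from $\infty$ to $0$. Hence for $k>0$ the equation
$$kx=\ln h_t(x)$$
has a unique root $x=\kappa_t(k)$. This root is decreasing in $k$ and non-decreasing in $t$. For $s\ge3$ define the index
$$u_i(t,s)=V^i_s+\tfrac12(W^i_s-V^i_s)\,e^{\kappa_t(s-2)} .$$
Since $W^i_s\le b_i$ and $e^{\kappa_t(s-2)}\ge1$,
$$u_i(t,s)\le\mu_i+\tfrac12S_i\big(e^{\kappa_t(s-2)}-1\big)+\tfrac12(V^i_s-a_i). \tag{2}$$

## 2.2 The Policies

**Policy UCB($h$).**

i) In the first $3N$ rounds, take three samples from every bandit.

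ii) For $t\ge3N$, let $\pi(t+1)$ be any maximizer of $u_i(t,T^i(t))$.

The schedule $h_t\equiv t$ gives the inflation factor $t^{1/(s-2)}$, and the resulting policy is $\pi_{\rm CK}$. Our two new policies use
$$h_t(x)=\sqrt{m_t+m_t^2\,x} \tag{3}$$
and depend on a constant $A\ge1$.

- **Policy $\pi_{\rm H}$**, for a known horizon $n\ge16$, takes $m_t=An/\ln\ln n$ for all $t$.
- **Policy $\pi_\infty$**, for an unknown horizon, takes $m_t=At\ln t/\ln\ln t$ for $t\ge16$, and $m_t=m_{16}$ for $t<16$.

Theorem 1 gives finite horizon bounds for every schedule. Theorem 2 describes the remainder at a fixed instance. The principal result consists of Theorems 3 and 4, which show that $\pi_{\rm H}$ and $\pi_\infty$ optimize $r_\pi$ up to an additive constant.

# 3. The Optimality Theorems and Finite Time Bounds

Given a schedule, let $s_t(x)=2+\lceil\ln h_t(x)/x\rceil$ and
$$\Phi_t=\int_0^\infty\frac{e^{-x}}{h_t(x)}\,dx,\qquad \Psi_t(\alpha)=\int_0^\infty\alpha s_t(x)\,e^{-\alpha s_t(x)}\,\frac{e^{-x}}{h_t(x)}\,dx .$$
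For a horizon $n$ and a sub-optimal bandit $i$, put
$$k_i=\frac{\ln h_n(K_i)}{K_i},\qquad t_i=\max(3N,\lceil k_i\rceil),\qquad \alpha_i=\frac{\Delta_i}{2S_*}.$$
We write $L=\ln n$ throughout.

**Theorem 1.** *For every instance, every schedule and every $n\ge3N$, the policy $\pi=\mathrm{UCB}(h)$ satisfies*
$$R_\pi(n)\le\sum\nolimits'\big(M_i\ln h_n(K_i)+3\Delta_i+S_i\big)+S_*\sum_{t=3N}^{n-1}\Phi_t , \tag{4}$$
*and, for each sub-optimal $i$,*
$$\Delta_i\mathbf E[T^i(n)]\le M_i\ln h_n(K_i)+3\Delta_i+S_i+2S_*\Big(\min(k_i,n)\,\Phi_{t_i}+\sum_{t=3N}^{n-1}\Psi_t(\alpha_i)\Big). \tag{5}$$
*Moreover,*
$$R_{\pi_{\rm CK}}(n)\le\mathbf M\ln n+\sum\nolimits'\Big(4\Delta_i+S_i+\frac{2S_*^2}{\Delta_i}\Big). \tag{6}$$

The bound (6) is smaller than (1) for every $n$ and every admissible $(\epsilon_i,\delta_i)$. Indeed $\epsilon_i,\delta_i<\Delta_i$, and $4+2v^2<18+\frac38v^3$ for all $v\ge0$.

Inverse gaps can be removed altogether. With $h_t\equiv n$, the bound (4) gives
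$$R_\pi(n)\le\mathbf M\ln n+S_*+\sum\nolimits'(3\Delta_i+S_i)$$
on every instance. The horizon-free schedule $h_t\equiv t\ln^2t$ gives the same bound with $\ln n+2\ln\ln n$ in place of $\ln n$.

We derive two consequences of Theorem 1 before proving it.

**Theorem 2.**

*(i) On every instance, $R_{\pi_{\rm CK}}(n)=\mathbf M\ln n+O(1)$.*

*(ii) For every non-negative $\omega(n)=o(\ln n)$, there is a policy such that on every instance $R_\pi(n)\le\mathbf M(\ln n-\omega(n))$ for all sufficiently large $n$.*

*Proof.* Part (i) follows from (6) and the lower bound in Proposition 2 below.

For (ii), let
$$\epsilon_t=\min\Big\{\tfrac12,\ \sup_{v\ge t}\sqrt{(1+\omega(v))/\ln v}\Big\},\qquad h_t(x)=t^{\,1-\epsilon_t/(1+x)} .$$
Then $\epsilon_t\downarrow0$, $h$ is a schedule, and $s_t(x)\ge\ln t/(2x)$. Since $ye^{-y}\le e^{-y/2}$, as soon as $\epsilon_t\le\alpha/8$ we have
$$\Psi_t(\alpha)\le\int_0^\infty e^{-x}\,t^{-1+\epsilon_t/x-\alpha/(4x)}dx\le\int_0^\infty e^{-x}\,t^{-1-\alpha/(8x)}dx .$$
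The right side sums over $t\ge2$ to at most $8/\alpha$, so $\sum_t\Psi_t(\alpha_i)<\infty$.

Next, $t_i$ is of exact order $\ln n$, so $k_i\Phi_{t_i}\le t_i^{\epsilon_{t_i}}=(\ln n)^{o(1)}$. Thus (5) gives
$$\Delta_i\mathbf E[T^i(n)]\le M_i\Big(\ln n-\frac{\epsilon_n\ln n}{1+K_i}\Big)+(\ln n)^{o(1)} .$$
For large $n$ we have $\epsilon_n\ln n\ge\sqrt{(1+\omega(n))\ln n}$. This is of larger order than both $\omega(n)$ and the last term. ∎

By part (ii), no remainder is optimal when instances are considered one at a time. We therefore turn to bounds that hold uniformly.

**Theorem 3.** *There is an absolute constant $A_0$ such that, with $A=A_0\rho$,*
$$r_{\pi_{\rm H}}(n)\le\ln n-\ln\ln\ln n+C,\qquad r_{\pi_\infty}(n)\le\ln n+\ln\ln n-\ln\ln\ln n+C$$
*for all $n\ge n_0$. Here $C$ and $n_0$ depend only on $\Theta$ and $N$.*

*Proof.* Both claims follow from $r_\pi(n)\le\ln m_n+C$, which we now prove. Fix an instance in $\mathcal C$ and a sub-optimal $i$. Define
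$$D(\alpha)=\min\{\ln L,\ \ln^+(1/\alpha)\},\qquad D_i=D(\alpha_i),$$
where $\ln^+=\max(\ln,0)$. We show that the last term of (5) is of order $1+D_i/A$, while $\ln h_n(K_i)$ saves $D_i/2$.

By Proposition 1 below, $\sum_{t=3N}^{n-1}\Psi_t(\alpha_i)\le C_1(1+D_i/A)$ with $C_1$ absolute. Since $h_t(x)\ge m_t\sqrt x$, we also have $\Phi_t\le2/m_t$. For large $n$ this yields
$$\min(k_i,n)\,\Phi_{t_i}\le2(1+D_i/A),$$
as the following cases show.

- For $\pi_\infty$ we have $m_t\ge t$, so the left side is at most $2$.
- For $\pi_{\rm H}$ with $\alpha_i\le1/L$, it is at most $2n/m_n=2D_i/A$.
- For $\pi_{\rm H}$ with $\alpha_i>1/L$, we have $K_i\ge\ln(1+4/(\rho L))$. Hence $k_i=O(L^2)$ and the left side tends to $0$, uniformly over $\mathcal C$.

Substitute these bounds in (5), and use $\Delta_i=M_iK_i$, $S_i\le2M_i$ and $S_*\le2\rho M_i$:
$$\frac{\Delta_i\mathbf E[T^i(n)]}{M_i}\le\ln h_n(K_i)+3K_i+2+4\rho(C_1+2)\Big(1+\frac{D_i}A\Big). \tag{7}$$

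The quantity $K_i$ is bounded on $\mathcal C$, and $K_i\le2\Delta_i/S_i\le4\rho\alpha_i$. Also $1/m_n\le1/L$ and $e^{-D_i}=\max\{1/L,\min(\alpha_i,1)\}$. Therefore $K_i+1/m_n\le Ce^{-D_i}$, and
$$\ln h_n(K_i)=\ln m_n+\tfrac12\ln(K_i+1/m_n)\le\ln m_n-\tfrac12D_i+C .$$
With $A_0=8(C_1+2)$, the terms in $D_i$ cancel in (7). Multiplying by $M_i$ and summing over $i$ completes the proof. ∎

*Proof of Theorem 1.* We begin with a computation from Cowan and Katehakis (2015).

**Lemma 1.** *Let $V_s$ and $W_s$ be the minimum and maximum of $s\ge2$ independent uniform variables on $[0,1]$. For $x\ge0$ and $y>0$,*
$$\mathbf P\big(V_s+\tfrac12(W_s-V_s)e^x<y\big)\le\tfrac12(2y)^se^{-(s-1)x},$$
*with equality if $x\ge\ln2$ and $y\le1$.*

*Proof.* The joint density is $s(s-1)(w-v)^{s-2}$ on $0<v<w<1$. The right side is the integral of this expression over the region $0<v<y$, $v<w<v+2(y-v)e^{-x}$. When $x\ge\ln2$ and $y\le1$, that region lies inside the support. ∎

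Define the shortfall of the optimal bandit by
$$Z_t=\Big(\mu^*-\inf_{s\ge3}u_{i^*}(t,s)\Big)^+ .$$
It is non-increasing in $t$. A union bound over $s$ is too crude when gaps are small, so we count only first crossings.

**Lemma 2.** *For $z>0$,*
$$\mathbf P(Z_t>z)\le\int_0^\infty s_t(x)\,e^{-2zs_t(x)/S_*}\,\frac{e^{-x}}{h_t(x)}\,dx .$$
*Consequently $\mathbf E[Z_t]\le\frac12S_*\Phi_t$ and $\Delta_i\mathbf P(Z_t>\Delta_i/4)\le2S_*\Psi_t(\alpha_i)$.*

*Proof.* Rescale so that bandit $i^*$ is uniform on $[0,1]$. Put $y=\frac12-z$. We may assume $y>0$, because the index is non-negative. Define
$$U_s(x)=\min\Big\{\tfrac12W_se^x,\ V_s+\tfrac12(W_s-V_s)e^x\Big\}=\tfrac12W_se^x-V_s\big(\tfrac12e^x-1\big)^+ .$$
The first form shows that $U_s(x)$ is non-decreasing in $x$. The second shows that it is non-decreasing in $s$.

Using the law of $W_s$ for $x\le\ln2$, and Lemma 1 for $x\ge\ln2$,
$$G_s(x):=\mathbf P(U_s(x)<y)=(2y)^s\max\big\{e^{-sx},\ \tfrac12e^{-(s-1)x}\big\}.$$
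This function is continuous and vanishes at infinity. For $x\ne\ln2$ it satisfies $-G_s'(x)\le s(2y)^se^{-(s-1)x}$.

Let $x_s=\kappa_t(s-2)$ for $s\ge3$, and let $x_2=\infty$. If $Z_t>z$, then $U_s(x_s)<y$ for some $s\ge3$. If the first such $s$ exceeds $3$, then also $U_s(x_{s-1})\ge U_{s-1}(x_{s-1})\ge y$. Hence
$$\mathbf P(Z_t>z)\le\sum_{s\ge3}\big(G_s(x_s)-G_s(x_{s-1})\big)\le\sum_{s\ge3}\int_{x_s}^{x_{s-1}}s\,e^{-2zs}e^{-(s-1)x}\,dx .$$
For $x_s\le x<x_{s-1}$ we have $s-3<\ln h_t(x)/x\le s-2$. Thus $s=s_t(x)$ and $e^{-(s-2)x}\le1/h_t(x)$, which proves the tail bound. The two consequences follow by integrating over $z$ and by taking $z=\Delta_i/4$. ∎

Now fix a sub-optimal $i$, and let $J=T^i(n)-3$. Suppose that $J>k_i$, and let $\tau+1\le n$ be the last round in which $i$ is chosen. Then $T^i(\tau)=J+2$, $\tau\ge t_i$ and $k_i<n$. Furthermore,
$$u_i(n,J+2)\ge u_i(\tau,J+2)\ge\mu^*-Z_\tau .$$
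Put $\kappa=\kappa_n(J)$. Since $J>k_i$, we have $\kappa<K_i$, and so $J\kappa=\ln h_n(\kappa)\le k_iK_i$. By convexity,
$$\tfrac12S_i(e^\kappa-1)\le\frac\kappa{K_i}\cdot\tfrac12S_i(e^{K_i}-1)\le\frac{k_i}J\,\Delta_i .$$
Together with (2), this gives
$$\Delta_i\Big(1-\frac{k_i}J\Big)\le Z_\tau+\tfrac12(V^i_{J+2}-a_i)\le\max\big\{V^i_{J+2}-a_i,\ 2Z_\tau\big\}. \tag{8}$$

To handle the first entry of the maximum, let $Y_i$ be the number of integers $j\ge1$ with $\Delta_i(1-k_i/j)\le V^i_{j+2}-a_i$. The left side increases in $j$ and the right side does not, so these integers are exactly $1,\dots,Y_i$. For $w>0$ and $j=\lceil k_i+w\rceil$,
$$\mathbf P(Y_i\ge k_i+w)\le\exp\Big(-\frac{(j+2)\Delta_i(1-k_i/j)}{S_i}\Big)\le e^{-w\Delta_i/S_i}.$$
Hence $\Delta_i\mathbf E(Y_i-k_i)^+\le S_i$.

For the second entry, set $F_i=\Delta_i(J-k_i)$ on the event that $J>k_i$ and $\Delta_i(J-k_i)\le2JZ_\tau$, and set $F_i=0$ otherwise. By (8), on every sample path
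$$\Delta_i(J-k_i)\le\Delta_i(Y_i-k_i)^++F_i .$$
Therefore
$$\Delta_i\mathbf E[T^i(n)]\le M_i\ln h_n(K_i)+3\Delta_i+S_i+\mathbf E[F_i]. \tag{9}$$

Because $Z_t$ is non-increasing,
$$F_i\le2\sum_{t=3N}^{n-1}Z_t\,\mathbf 1\{\pi(t+1)=i\}.$$
Summing (9) over $i$ and applying Lemma 2 proves (4).

For (5), suppose that $F_i>0$. If $Z_\tau\le\Delta_i/4$, then $J\le2k_i$, and so $F_i\le4k_iZ_{t_i}$. If $Z_\tau>\Delta_i/4$, then $Z_t>\Delta_i/4$ at each of the $J$ times $t\in[3N,n-1]$ with $\pi(t+1)=i$. Thus
$$\mathbf E[F_i]\le4\min(k_i,n)\,\mathbf E[Z_{t_i}]+\Delta_i\sum_{t=3N}^{n-1}\mathbf P(Z_t>\Delta_i/4), \tag{10}$$
and Lemma 2 gives (5).

Finally, take $h_t\equiv t$. Then $\Phi_t=1/t$, so the first term of (10) is at most $2S_*$. If $\alpha_i\ge1$, the second term vanishes. Otherwise, Lemma 1 and $\sum_{t\ge2}t^{-1-1/k}\le k$ give
$$\sum_t\mathbf P(Z_t>\Delta_i/4)\le\frac12\sum_{k\ge1}k(1-\alpha_i)^{k+2}\le\frac12\Big(\frac1{\alpha_i}-1\Big)^2 .$$
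In either case
$$\mathbf E[F_i]\le2S_*+\frac{\Delta_i}2\Big(\frac{2S_*}{\Delta_i}-1\Big)^2=\frac{\Delta_i}2+\frac{2S_*^2}{\Delta_i},$$
and (6) follows from (9). ∎

We now show that every unbounded term in Theorem 3 is sharp. No consistency assumption is placed on the policy.

**Theorem 4.** *There are $C$ and $n_0$, depending only on $\Theta$ and $N$, such that the following hold.*

*(i) For $n\ge n_0$, every policy, including one that depends on $n$, has $r_\pi(n)\ge\ln n-\ln\ln\ln n-C$. Hence*
$$\inf_\pi r_\pi(n)=\ln n-\ln\ln\ln n+O(1).$$

*(ii) Every fixed policy satisfies, for infinitely many $n$,*
$$r_\pi(n)\ge\ln n+\ln\ln n-\ln\ln\ln n-C .$$

*(iii) $\liminf_n r_{\pi_{\rm CK}}(n)/\ln n>1$.*

Part (iii) explains why new policies are needed: $\pi_{\rm CK}$ does not attain even the leading term uniformly.

*Proof.* For $\delta>0$, let $q_\pi(t)$ be the supremum of $R_\pi(t)/\mathbf M$ over those instances in $\mathcal C$ whose positive gaps are all at least $\delta$. Note that $q_\pi(t)\le r_\pi(n)$ for $t\le n$. The next lemma shows that low regret at well separated instances forces extra regret at near ties.

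**Lemma 3.** *There are $\delta,c>0$ and $n_0$, depending only on $\Theta$ and $N$, such that if $n\ge n_0$ and $r_\pi(n)\le2L$, then*
$$r_\pi(n)\ge L-4\ln L+c\sum_{\sqrt n\le t\le n}e^{-q_\pi(t)} . \tag{11}$$

*Proof.* The positive constants $c,C$ and the meaning of "large $n$" depend only on $\Theta$ and $N$. Throughout, $n$ is large and $\sqrt n\le t\le n$.

An increasing affine change of the outcomes preserves $R/\mathbf M$. We may therefore assume that $(0,e^v)\in\Theta$ for all $|v|\le2\eta$, for some $\eta>0$. Identify $y\in[-2\eta,2\eta]^N$ with the instance in which bandit $j$ is uniform on $[0,e^{y_j}]$. With $y^*=\max_jy_j$, these instances satisfy
$$K_j=y^*-y_j,\qquad \mathbf M\le C,\qquad R_\pi(t)\le R_\pi(n)\le CL .$$
Take $\delta=(1-e^{-\eta})/2$.

*Step 1: a preliminary bound.* Let $y^*\le1/L$, let $j$ be sub-optimal, and let $0\le k\le L^2$. Form $y'$ by replacing $y_j$ with $y^*+L^{-2}$. Under $y'$ every other bandit has gap at least $cL^{-2}$. Since $t-k\ge t/2$, Markov's inequality gives $\mathbf P_{y'}(T^j(t)\le k)\le CL^3/t$.

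On the first $t$ rounds, $d\mathbf P_y/d\mathbf P_{y'}\le\exp\big((K_j+L^{-2})T^j(t)\big)$. Hence, for some $C_2\ge1$,
$$\mathbf P_y(T^j(t)\le k)\le C_2L^3e^{K_jk}/t . \tag{12}$$

If in addition $K_j\ge1/L$, then $k_0=K_j^{-1}\ln\big(n/(C_2L^3)\big)$ lies in $[0,L^2]$. Integrating (12) over $0\le k\le k_0$, with $t=n$, gives $\mathbf E_y\min(T^j(n),L^2)\ge k_0-1/K_j$. Thus
$$\Delta_j\,\mathbf E_y\min(T^j(n),L^2)\ge M_j(L-4\ln L). \tag{13}$$

*Step 2: near ties.* For $x\in[\eta,2\eta]^{N-1}$, let
$$f(x)=(-x_1,\dots,-x_{N-1},0).$$
In $f(x)$, bandit $N$ is optimal and all other gaps are at least $\delta$. For $j<N$, let $g_j(x)$ be $f(x)$ with its $j$th coordinate replaced by $1/L$. Note that $g_j(x)$ does not depend on $x_j$.

In $g=g_j(x)$, bandit $j$ is optimal, $K_N=1/L$ and $\Delta_N\ge1/(2L)$. Applying (13) to every sub-optimal bandit of $g$,
$$\mathbf M\,r_\pi(n)\ge\mathbf M(L-4\ln L)+\frac1{2L}\,\mathbf E_g\big(T^N(n)-L^2\big)^+ .$$
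Let $B_t=\{T^N(t)\ge t/2\}$. This event implies $t\le2T^N(n)$. Since $\sqrt n\ge2L^2+1$, it occurs for at most $2(T^N(n)-L^2)^+$ values of $t\in[\sqrt n,n]$. Consequently, for any mixture $\bar P$ of the laws $\mathbf P_{g_j(x)}$,
$$r_\pi(n)\ge L-4\ln L+\frac cL\sum_{\sqrt n\le t\le n}\bar P(B_t). \tag{14}$$

It remains to find one mixture with $\bar P(B_t)\ge cLe^{-q_\pi(t)}$ for all $t$. The factor $L$ arises because a single $g$ can be mistaken for of order $L$ mutually distinguishable instances $f$.

*Step 3: gaining the factor $L$.* Write $\mathbf I$ for Kullback–Leibler divergence, and $\mathbf I_t$ for the divergence between laws of the first $t$ rounds. Fix $t$, $j$, and the coordinates of $x$ other than $x_j$. Let $x_j=\xi$ be uniform on $[\eta,2\eta]$. Let $Q$ be the resulting mixture of the laws $\mathbf P_{f(x)}$, and let $g=g_j(x)$.

Put $s_0=\lfloor L/(8\eta)\rfloor$. Let $H$ be the record of the first $t$ rounds, extended if necessary by further samples from bandit $j$ so that it contains $T'=\max(T^j(t),s_0)$ of them. By (12),
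$$\mathbf E_{f(x)}[T'-T^j(t)]\le s_0\,C_2L^3n^{-1/4}\le1 .$$
Also $\mathbf E_{f(x)}T^j(t)\le CL$, because $\Delta_j\ge\delta$. Under $f(x)$, the likelihood ratio of $H$ with respect to $g$ equals $e^{(x_j+1/L)T'}$ almost surely. Hence
$$\mathbf I\big(\mathbf P^H_{f(x)},\mathbf P^H_g\big)\le x_j\,\mathbf E_{f(x)}T^j(t)+C .$$
Factoring the likelihood ratio through $Q^H$ gives the standard identity
$$\mathbf E_\xi\,\mathbf I\big(\mathbf P^H_{f(x)},\mathbf P^H_g\big)=\mathcal I(\xi;H)+\mathbf I\big(Q^H,\mathbf P^H_g\big),$$
where $\mathcal I$ denotes mutual information.

The record $H$ determines $-\ln W^j_{s_0}=\xi+\zeta$, where $\zeta$ is exponential with rate $s_0$ and independent of $\xi$. Writing $\mathcal H$ for differential entropy,
$$\mathcal I(\xi;H)\ge\mathcal H(\xi+\zeta)-\mathcal H(\zeta)\ge\mathcal H(\xi)-\mathcal H(\zeta)=\ln(\eta s_0)-1\ge\ln L-C .$$
Discarding the extra samples cannot increase the divergence, so
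$$\mathbf I_t(Q,\mathbf P_g)\le\mathbf E_\xi\big[x_j\,\mathbf E_{f(x)}T^j(t)\big]-\ln L+C . \tag{15}$$

*Step 4: averaging over the bandits.* In $f(x)$ we have $K_j=x_j$ and $M_j=w(x_j)$, where $w(v)=(1-e^{-v})/(2v)$. Let $p$ be the probability law on $[\eta,2\eta]$ with density proportional to $1/w$. Put $\bar w=\int w\,dp$ and $\Pi=p^{\otimes(N-1)}$. The uniform law then has density $w/\bar w$ with respect to $p$.

Choose $j$ uniformly from $\{1,\dots,N-1\}$, and draw the coordinates other than $x_j$ independently from $p$. Let $\bar Q$ and $\bar P$ be the resulting averages of $Q$ and $\mathbf P_g$. Neither depends on $t$. The first term on the right of (15) averages to
$$\frac1{(N-1)\bar w}\int\sum_{j<N}w(x_j)\,x_j\,\mathbf E_{f(x)}T^j(t)\,d\Pi=\frac{\int R_\pi(t)\,d\Pi}{\int\mathbf M\,d\Pi}\le q_\pi(t),$$
where $R_\pi$ and $\mathbf M$ are evaluated at $f(x)$. Joint convexity of the divergence now gives
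$$\mathbf I_t(\bar Q,\bar P)\le q_\pi(t)-\ln L+C .$$

By Markov's inequality, $\bar Q(B_t)\ge1-CL/t\ge1-1/L$. Data processing applied to the event $B_t$ yields
$$\mathbf I_t(\bar Q,\bar P)\ge(1-1/L)\ln\frac1{\bar P(B_t)}-\ln2 .$$
Since $q_\pi(t)\le2L$, the last two displays imply $\ln(1/\bar P(B_t))\le q_\pi(t)-\ln L+C$. Substituting in (14) proves the lemma. ∎

We return to the theorem. For (i), we may assume $r_\pi(n)\le L$. Then (11) and $q_\pi(t)\le r_\pi(n)$ give
$$\tfrac12c\,n\,e^{-r_\pi(n)}\le4\ln L .$$
Taking logarithms proves the lower bound, and Theorem 3 supplies the matching upper bound.

For (ii), suppose that $B\ge0$ and $r_\pi(t)\le\ln t+\ln\ln t-\ln\ln\ln t-B$ for all large $t$. Then (11) gives
$$5\ln L\ge c\,e^B\sum_{\sqrt n\le t\le n}\frac{\ln\ln t}{t\ln t}=\big(c\,e^B\ln2+o(1)\big)\ln L .$$
Thus $e^B\le5/(c\ln2)$, and the supposition fails for every larger $B$.

For (iii), the bound (6) gives $q_{\pi_{\rm CK}}(t)\le\ln t+O(1)$. The last term of (11) is then at least $c'L$ for some $c'>0$. Hence $\liminf_n r_{\pi_{\rm CK}}(n)/L\ge\min(2,1+c')$. ∎

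## Additional Proofs

**Proposition 1.** *There is an absolute constant $C_1$ with the following property. For the schedules of $\pi_{\rm H}$ and $\pi_\infty$, all $n$ large enough in terms of $A$, and all $\alpha>0$,*
$$\sum_{t=3N}^{n-1}\Psi_t(\alpha)\le C_1\Big(1+\frac{D(\alpha)}A\Big),\qquad D(\alpha)=\min\{\ln L,\ln^+(1/\alpha)\}.$$

*Proof.* Let $\chi(y)=\min(y,1/y)^{1/4}$. Then $ye^{-y}\le\chi(y)$ and $\chi(yv)\le\chi(y)\max(v,1/v)^{1/4}$ for $y,v>0$.

Put $\ell=\ln m_t\ge1$. From (3), $\ell/2\le\ln h_t(x)\le\ell+x/2$, so
$$\frac1{2x}\le\frac{s_t(x)}\ell\le4+\frac1x .$$
Together with $h_t(x)\ge m_t\sqrt x$, this gives
$$\Psi_t(\alpha)\le\frac{\chi(\alpha\ln m_t)}{m_t}\int_0^\infty\Big(4+2x+\frac1x\Big)^{1/4}x^{-1/2}e^{-x}\,dx .$$
The integral is finite, so it suffices to bound $\Sigma=\sum_{t=3N}^{n-1}\chi(\alpha\ln m_t)/m_t$.

For $\pi_{\rm H}$ and large $n$ we have $L/2\le\ln m_t\le2L$, and hence $\Sigma\le2\chi(\alpha L)\ln L/A$. If $\alpha\le1/L$, then $\chi(\alpha L)\ln L\le\ln L=D(\alpha)$. Otherwise $\ln L\le\ln(\alpha L)+D(\alpha)$, so $\chi(\alpha L)\ln L\le4/e+D(\alpha)$.

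For $\pi_\infty$, the terms with $t<\max(16,A)$ total at most $1$, because $m_t\ge16A$. For the remaining terms $t\le m_t\le t^3$. Group them into blocks $2^j\le\ln t<2^{j+1}$, $j\ge1$, and let $j_0=\log_2(1/\alpha)$. Within block $j$,
$$\sum_t\frac1{t\ln t}\le1,\qquad \ln\ln t\le\min(j+1,\ln L),\qquad \chi(\alpha\ln m_t)\le6^{1/4}\,2^{-|j-j_0|/4}.$$
Consequently
$$\Sigma\le1+\frac2A\sum_{j\ge1}\min(j+1,\ln L)\,2^{-|j-j_0|/4}.$$
The last sum is $O(\ln L)$. It is also $O(1+j_0^+)$, since $j\le j_0^++|j-j_0|$. Both implied constants are absolute, which proves the claim. ∎

**Proposition 2.** *Under $\pi_{\rm CK}$, on every instance, each sub-optimal $i$ satisfies $\mathbf E[T^i(n)]\ge\ln n/K_i-O(1)$.*

*Proof.* Here $n$ is large and constants may depend on the instance. Let $n'=\lceil n/2\rceil$ and $s_1=\lfloor n/(3N)\rfloor$. Let $G$ be the event that $V^j_{s_1}-a_j\le n^{-1/2}$ for every $j$. Then $\mathbf P(G^c)\le Ne^{-c\sqrt n}$.

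By the pigeonhole principle, there is a time $t\in[n',n-1]$ at which the chosen bandit $\pi(t+1)$ already has at least $s_1$ samples. On $G$, (2) shows that its index is less than $\mu^*+n^{-1/2}$. So is every other index at time $t$. Indices are non-decreasing in $t$, so on $G$,
$$u_i(n',s)<\mu^*+n^{-1/2}\quad\text{for some }3\le s\le T^i(n).$$

Put $K'=\ln\big(1+2(\Delta_i+n^{-1/2})/S_i\big)$. For a given $s$, Lemma 1 bounds the probability of this inequality by $e^{sK'}/n$. Summing over $s\le k$,
$$\mathbf P(T^i(n)\le k)\le Ce^{kK'}/n+Ne^{-c\sqrt n}.$$
Integrating over $0\le k\le\ln n/K'$ gives $\mathbf E[T^i(n)]\ge\ln n/K'-O(1)$. Finally, $\ln n/K'=\ln n/K_i-o(1)$. ∎
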